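\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ol}{\overline}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp Thresholds for Convergence and Chaos\\ in the Non-Atomic EIP-1559 Fee Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ethereum prices block space with a base fee, which EIP-1559 multiplies after every block by a factor between $1-d$ and $1+d$. For the deterministic non-atomic model with stationary demand, Leonardos et al.\ gave a sufficient condition for convergence and constructed, for each step-size $d$, a valuation distribution that produces Li-Yorke chaos. Their results leave open where chaos begins, which distributions produce it, and whether typical trajectories display it.

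We prove sharp results on these questions in the same model. We first find the exact step-size threshold for global convergence. Every market with demand elasticity at most $E$ converges if $dE\le2$, whereas for $dE>2$ some such market behaves chaotically from almost every initial fee. Next, if demand can fill the blocks and $d\le1/2$, then \emph{every} continuous distribution on $[L,U]\subset(0,\infty)$ with $U/L\le1/(1-d^2)$ yields Li-Yorke chaos, and this constant is optimal. Finally, we classify the dynamics for uniform valuations when demand can fill the blocks and $d\le1/4$. If $E$ is the elasticity at equilibrium, the fee converges for $E\le2/d$, has an attracting two-cycle up to $E=2/d+d/(1+d)$, and is chaotic for all larger $E$. For rational $d$, almost every trajectory in the last regime has a positive Lyapunov exponent and an absolutely continuous limiting distribution.
\end{abstract}

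\section{Introduction}

A blockchain can process only a limited number of transactions per block, and it uses fees to decide which ones are served. Under EIP-1559~\cite{eip}, Ethereum posts a price, the \emph{base fee}, that every included transaction must pay. The price rises after a block that is more than half full and falls after one that is less than half full. The largest relative change is the step-size $d$, which Ethereum sets to $1/8$. The incentive guarantees for users require the base fee not to be too low relative to demand~\cite{rough}, so it matters whether this feedback loop settles.

Leonardos, Monnot, Reijsbergen, Skoulakis and Piliouras~\cite{source} modeled the loop as a map of the real line. They proved convergence below an explicit step-size when total demand equals the block capacity. They also showed that, for each $d$, a sufficiently narrow uniform distribution of valuations gives an orbit of period three, and hence Li-Yorke chaos. Ferreira et al.~\cite{ferreira} obtained a stability condition for concave Lipschitz revenue curves, and a follow-up paper~\cite{despite} bounded the average block size without assuming convergence. Zhou et al.~\cite{zhou} derived by linearization the \emph{local} stability condition $dE<2$, where $E$ is the elasticity of demand at equilibrium.

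A wide gap separates the two theorems of~\cite{source}. For uniform valuations and $d=1/8$, the first covers $E\le14.48$, while the construction behind the second needs $E>71$ (Example~\ref{ex:eth}). Moreover, Li-Yorke chaos may be confined to a set of initial fees of measure zero. This leads to our question: \emph{Where exactly does the base fee stop converging and become chaotic, and when is the chaos seen from a typical starting point?}

\medskip\noindent{\bf Our results.}
We work in the deterministic non-atomic model of~\cite{source}, where demand is stationary and equals $\lambda>1/2$ times the block capacity. We call the dynamics \emph{chaotic} if some iterate has an orbit of period three. We call them \emph{expanding} if some iterate uniformly stretches an interval that all orbits enter. Expanding dynamics are chaotic, and almost every orbit has a positive Lyapunov exponent and a limiting distribution with a density.
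\begin{itemize}[leftmargin=*]
\item \emph{Convergence.} We give a necessary and sufficient condition for global convergence (Theorem~\ref{thm:exact}). Every market whose elasticity is at most $E$ converges if $dE\le2$ (Theorem~\ref{thm:elastic}). If $dE>2$, one of these markets is expanding (Theorem~\ref{thm:onset}). Over this class, the thresholds for convergence and for chaos therefore coincide.
\item \emph{Chaos for every concentrated distribution.} The chaos theorem of~\cite{source} says that some distribution has period three. We prove this for all continuous distributions whose support lies within an explicit price ratio, and we show that the ratio is optimal for every $d$ and $\lambda$ (Theorem~\ref{thm:three}). For $d=1/8$ and $\lambda\ge1$ it equals $64/63$.
\item \emph{Chaos from almost every initial fee.} Suppose that the block load falls smoothly and steeply from its maximum to zero. Then either the dynamics are expanding, or almost every orbit is eventually periodic even though period three is present. An arithmetic condition decides which case occurs (Theorem~\ref{thm:steep}). For rational $d$ and $\lambda\ge1$ it is always the first.
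\item \emph{The bifurcation diagram.} For uniform valuations, $\lambda\ge1$ and $d\le1/4$, we close the gap completely (Theorem~\ref{thm:uniform}). At $d=1/8$ the fee converges for $E\le16$, has an attracting two-cycle for $16<E\le16+1/9$, and is expanding for every larger $E$.
\end{itemize}

Several ideas come from earlier work. Proving global stability by excluding two-cycles is due to Coppel~\cite{coppel} and is standard for population models~\cite{cull}. Constant-elasticity demand corresponds to one of these, Hassell's model, for which local stability is known to imply global stability. Chaos under capped price changes was studied by Weddepohl~\cite{wed}. Foroni, Avellone and Panchuk~\cite{foroni} found a sudden transition to chaos in such an exchange economy, and the general mechanism is a border collision~\cite{nusse}. The comparison of a steep map with a circle rotation appears in Bielawski et al.~\cite{mimic}. For a smooth family arising from multiplicative weights, they prove that at rational rotation numbers and high steepness a periodic orbit attracts almost every point. Theorem~\ref{thm:steep}(ii) is an analogue of that result. Li-Yorke chaos and invariant measures for the same family are studied in~\cite{family,natural}.

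\section{Model}

\subsection{Non-Atomic Base Fee Dynamics}

Blocks have capacity $T$ and target load $T/2$. Before each block, a mass $\lambda T$ of users arrives, where $\lambda>1/2$. Their valuations, net of the miner's tip, have a continuous distribution function $F$, and we write $\ol F=1-F$. Users who can afford the base fee are included up to capacity, and the others leave. The load at base fee $b$, in units of the target, is
\[D(b)=\min\{2,\,2\lambda\ol F(b)\}.\]
For a step-size $d\in(0,1)$, the base fee follows $b_{t+1}=g(b_t)$ from an initial value $b_0>0$, where
\begin{equation}\label{eq:map}
g(b)=b\,m(b),\qquad m(b)=1-d+dD(b).
\end{equation}
We call $(\lambda,F)$ a \emph{market} if $D(b)=1$ has exactly one solution $b^*$, and $b^*>0$. Uniqueness is automatic if $F$ is strictly increasing where $0<F<1$, as assumed in~\cite{source}. We also allow gaps in the support away from $b^*$.

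The multiplier $m$ is nonincreasing, with $m>1$ below $b^*$ and $m<1$ above it. It takes values between
\[B:=1-d\qquad\text{and}\qquad A:=1+d\min\{1,2\lambda-1\}.\]
Note that $AB\le1-d^2<1$, so the largest increase does not undo the largest decrease.

\subsection{Elasticity and Concentration of Demand}

A market has \emph{elasticity at most $E$} on an interval if $b^ED(b)$ is nondecreasing there. For smooth positive $D$ this says $-bD'(b)/D(b)\le E$.

An interval $[\ell,h]\subset(0,\infty)$ is a \emph{transition range} if $m=A$ on $(0,\ell]$ and $m=B$ on $[h,\infty)$. Every interval $[L,U]\subset(0,\infty)$ that contains the support of $F$ is a transition range.

We will build markets by prescribing $D$. Every continuous nonincreasing $D$ that equals $\min\{2,2\lambda\}$ on some interval $(0,\ell]$ and vanishes at infinity comes from a distribution. Indeed, set $\ol F=D/(2\lambda)$ on $[\ell,\infty)$ and, if $\lambda>1$, spread the remaining mass over an arbitrarily short interval just below $\ell$.

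\section{Analysis}

\subsection{Preliminaries}

We use the following classical results. A set is \emph{scrambled} for a map $f$ if any two distinct points $x,y$ in it satisfy $\liminf_n|f^n(x)-f^n(y)|=0<\limsup_n|f^n(x)-f^n(y)|$. A map is \emph{piecewise $C^2$} if it has finitely many break points and is $C^2$ on each piece, up to the break points.

\begin{theorem}\label{thm:tools}
Let $f$ be a continuous self-map of an interval $J$, which is compact in \textup{(a), (c)} and \textup{(d)}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item \textup{\cite{coppel}} If $f$ has no two-cycle, then every orbit converges to a fixed point.
\item \textup{\cite{ly75}} If $f^3(x)\le x<f(x)<f^2(x)$ for some $x$, or the same chain holds with all inequalities reversed, then $f$ has points of all periods and an uncountable scrambled set. This applies whenever $f$ has a point of period three.
\item \textup{\cite{ms,mis}} If $f$ is piecewise monotone and the total variation of $f^n$ grows exponentially, then $f$ has positive topological entropy and some iterate of $f$ has a point of period three.
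\item \textup{\cite{lasota,ly78}} If $f$ is piecewise $C^2$ and $\inf|f'|>1$, then $f$ has finitely many ergodic absolutely continuous invariant probability measures, and the empirical distribution of Lebesgue-almost every orbit converges weakly to one of them.
\end{enumerate}
\end{theorem}

A compact interval $I$ is \emph{absorbing} if $g(I)\subseteq I$ and every orbit enters $I$. The next lemma slightly extends the attracting neighborhood found in~\cite{source}.

\begin{lemma}\label{lem:absorb}
Let $0<p<b^*<q$. If $g\le q$ on $(0,b^*]$ and $g\ge p$ on $[b^*,q]$, then $[p,q]$ is absorbing. In particular, $[Bb^*,Ab^*]$ is absorbing.
\end{lemma}

\begin{proof}
Since $g(b)>b$ below $b^*$ and $g(b)<b$ above it, both $(0,q]$ and $[p,q]$ are invariant. An orbit that stayed above $q$, or below $p$, would converge monotonically to a positive fixed point other than $b^*$. There is no such point.
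\end{proof}

\begin{definition}[Chaotic and Expanding Dynamics]
The map $g$ is \emph{chaotic} if some iterate of $g$ has a point of period three.

Suppose that $g$ is piecewise $C^2$ and that $g'$ has finitely many zeros. A point is \emph{regular} if its orbit avoids the break points and these zeros. Such a map is \emph{expanding} if there are an absorbing interval $I$, an integer $N$ and $\theta>1$ with $|(g^N)'|\ge\theta$ at all regular points of $I$.
\end{definition}

A chaotic map has an uncountable scrambled set by Theorem~\ref{thm:tools}(b). The definition of Li-Yorke chaos in~\cite{source} also asks for all periods, which amounts to period three for $g$ itself. We say explicitly when we obtain this. The next lemma explains why expansion describes typical orbits.

\begin{lemma}\label{lem:conseq}
If $g$ is expanding, then the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
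\item The map $g$ is chaotic.
\item There is $\chi>0$ with $\liminf_t\frac1t\ln|(g^t)'(b_0)|\ge\chi$ for all but countably many $b_0$.
\item There are finitely many absolutely continuous invariant probability measures such that, for almost every $b_0>0$, the empirical distribution of $(b_t)$ converges to one of them. In particular, almost no orbit converges to a cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $g$ is finite-to-one, so all but countably many points are regular. Also, preimages of null sets under $g$ are null. By continuity, $|(g^N)'|\ge\theta$ on every smooth piece of $g^N|_I$. Hence the variation of $g^{Nn}$ on $I$ is at least $\theta^n|I|$, and Theorem~\ref{thm:tools}(c) gives (i).

Since $|g'|$ is bounded above on $I$, the bound on $(g^N)'$ shows that it is also bounded away from zero there. The chain rule gives (ii) with $\chi=(\ln\theta)/N$.

Apply Theorem~\ref{thm:tools}(d) to $g^N|_I$. If the empirical distribution of a $g^N$-orbit tends to $\nu$, that of the $g$-orbit tends to $\frac1N\sum_{j<N}g^j_*\nu$, which is invariant and absolutely continuous. Every orbit enters $I$, and the points that ever hit the exceptional null set form a null set. This proves (iii).
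\end{proof}

To verify expansion, we let the number of steps depend on the point. Let $f$ denote $g|_I$ written in an affine or logarithmic coordinate. Call a subset of $I$ \emph{good} if there are $N$ and $\theta>1$ such that each of its regular points $x$ satisfies $|(f^n)'(x)|\ge\theta$ for some $1\le n\le N$. A finite union of good sets is good.

\begin{lemma}\label{lem:good}
Let $g$ be piecewise $C^2$, let $g'$ have finitely many zeros, and let $I$ be absorbing. If $I$ is good and $\inf_I|f'|>0$, then $g$ is expanding.
\end{lemma}

\begin{proof}
Cut the first $M$ steps of a regular orbit into consecutive segments, each of length at most $N$ and with derivative at least $\theta$ in modulus, followed by fewer than $N$ remaining steps. This gives $|(f^M)'|\ge c\,\theta^{\lfloor M/N\rfloor}$, with $c>0$ independent of $M$ and of the point. Returning to the coordinate $b$ changes only $c$. Now take $M$ large.
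\end{proof}

In the coordinate $\ln b$, the derivative of the map is
\begin{equation}\label{eq:sigma}
\sigma(b)=\frac{bg'(b)}{g(b)}=1+\frac{d\,bD'(b)}{m(b)}.
\end{equation}
In particular, $\sigma=1$ wherever the load is locally constant.

\subsection{Convergence to Equilibrium}

We begin with the exact threshold. For $0<x<b^*<y$, let
\[\Theta(x,y)=\max\left\{\frac{y-x}{x\,(D(x)-1)},\ \frac{y-x}{y\,(1-D(y))}\right\}.\]
This quantity does not depend on $d$.

\begin{theorem}\label{thm:exact}
For every market and every $d\in(0,1)$, all orbits converge to $b^*$ if and only if $d<\Theta(x,y)$ for all $0<x<b^*<y$. Otherwise $g$ has a two-cycle. Thus the convergence threshold is $\inf\Theta$.
\end{theorem}

\begin{proof}
The inequality $d\ge\Theta(x,y)$ says exactly that $g(x)\ge y$ and $g(y)\le x$. A two-cycle has one point on each side of $b^*$, so it is such a pair. If no such pair exists, Theorem~\ref{thm:tools}(a) on $[Bb^*,Ab^*]$ gives convergence.

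Conversely, let $x,y$ be such a pair. Choose $x'\in[x,b^*)$ with $g(x')=y$. Then $g^2(x')\le x'$, while $g^2(z)>z$ for all $z<b^*/A$. So $g^2$ has a fixed point in $(0,x']$, and this point has period two.
\end{proof}

The next theorem shows that the local stability condition becomes global when the elasticity bound holds on the whole absorbing interval.

\begin{theorem}\label{thm:elastic}
If a market has elasticity at most $E$ on $[Bb^*,Ab^*]$ and $dE\le2$, then all orbits converge to $b^*$.
\end{theorem}

\begin{proof}
Suppose that $x<y$ is a two-cycle. It lies in $[Bb^*,Ab^*]$, so $D(y)>0$ and $D(x)/D(y)\le(y/x)^E$. Write $y/x=1+1/c$ with $c>0$, and put $\tau=1/d>1$. From $m(x)=y/x$ and $m(y)=x/y$ we get
\[D(x)=\frac{c+\tau}{c},\qquad D(y)=\frac{c+1-\tau}{c+1}.\]
In particular, $\tau<c+1$. On $[0,\tau]$ define
\[\psi(u)=\frac1{c+u}+\frac1{c+1-u}=\frac{2c+1}{(c+\frac12)^2-(u-\frac12)^2}.\]
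This function is strictly increasing in $|u-\frac12|$, so its values on $(1,\tau]$ exceed all its values on $[0,1]$. Therefore
\[\ln\frac{D(x)}{D(y)}=\int_0^\tau\psi>\tau\int_0^1\psi=\frac2d\ln\frac yx\ge E\ln\frac yx,\]
a contradiction. There is no two-cycle, and Theorem~\ref{thm:exact} applies.
\end{proof}

\subsection{Instability and Chaos}

\subsubsection{Period Three for Every Concentrated Distribution}

The orbit constructed in~\cite{source} rises twice and then falls below its starting point. Two values of the demand curve are enough to force this pattern.

\begin{lemma}\label{lem:three}
If $0<x<b^*<y$ and $y/x\le\min\{m(x),\,1/(A\,m(y))\}$, then $g$ has a point of period three.
\end{lemma}

\begin{proof}
Since $g(x)\ge y>g(b^*)$, there is $x_1\in[x,b^*)$ with $g(x_1)=y$. Since $g(0+)=0$ and $g(x_1)>x_1$, there is $x_0\in(0,x_1)$ with $g(x_0)=x_1$. Then
\[g(y)=y\,m(y)\le x/A\le x_1/A\le x_0<x_1<y,\]
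and Theorem~\ref{thm:tools}(b) applies at $x_0$.
\end{proof}

Define the critical ratio
\[R^*=\min\{A,\,1/(AB)\}>1.\]
If $\lambda\ge1$ and $d+d^2\le1$, then $R^*=1/(1-d^2)$.

\begin{theorem}\label{thm:three}
Fix $d\in(0,1)$ and $\lambda>1/2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If a market has a transition range with $h/\ell\le R^*$, then $g$ has a point of period three. This holds in particular if $F$ is supported in $[L,U]\subset(0,\infty)$ with $U/L\le R^*$.
\item For every $R>R^*$, there is a market with $F$ supported in an interval $[L,RL]$ in which every orbit converges to $b^*$ or to a two-cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:three} with $(x,y)=(\ell,h)$.

For (ii), it suffices to construct, for every $R>R^*$, such a market with transition range $[1,R]$. Any mass below $1$ can be placed arbitrarily close to $1$, and we may start from a slightly smaller $R$. There are two cases.
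\begin{itemize}[leftmargin=*]
\item $R>A$. Let $m(b)=A/b$ on $[1,A]$, and let $m$ decrease linearly from $1$ to $B$ on $[A,R]$. Then $b^*=A$ and $g\le b^*$ on $(0,b^*]$. There is no two-cycle, so all orbits converge.
\item $1/(AB)<R\le A$. Put $c=ABR$, so that $1<c<R\le A$. Let $g$ be affine on $[1,c]$ with $g(1)=A$ and $g(c)=c/A$, and let $g=c/A=BR$ on $[c,R]$. Then $m(b)=g(b)/b$ decreases strictly from $A$ to $B$ on $[1,R]$, so this defines a market. The interval $[c/A,A]$ is absorbing by Lemma~\ref{lem:absorb}.

The slope on $[1,c]$ has modulus $(A-c/A)/(c-1)>1$, so an orbit that does not hit $b^*$ cannot remain in $[1,c]$. The map sends $[c/A,1]$ onto $[c,A]$. On $[c,A]$ we have $g(b)=\max\{c/A,Bb\}<1$, and hence $g^2(b)=\max\{c,ABb\}$. Since $AB<1$, every orbit lands on $b^*$ or on the two-cycle $\{c/A,c\}$.\qedhere
\end{itemize}
\end{proof}

The authors of~\cite{source} remark that their construction should extend to other distributions and to heavier demand. Lemma~\ref{lem:three} makes this precise, also for unbounded supports.

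\begin{corollary}
Fix $d\in(0,1)$ and a continuous distribution function $F_0$ that is strictly increasing where $0<F_0<1$. Then $g$ has a point of period three in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The value $\lambda>1/2$ is fixed, $F(b)=F_0((b-a)/w)$ with $a,w>0$, and $w/a$ is small enough.
\item The distribution is $F=F_0$ with $F(0)<1$, and $\lambda$ is large enough. Here we assume that the support is bounded above, or that $\ol F(Rb)/\ol F(b)\to0$ as $b\to\infty$ for every $R>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Take $x=a+wz_1$ and $y=a+wz_2$. The values $m(x)$ and $m(y)$ depend only on $z_1$ and $z_2$. Since $AB<1$, we can fix $z_1<z_2$ with $m(x)>1$ and $A\,m(y)<1$. As $w/a\to0$ we have $y/x\to1$, so Lemma~\ref{lem:three} applies.

(ii) For $\lambda>1$, the numbers $A$ and $R^*$ do not depend on $\lambda$. Fix $R\in(1,R^*)$, choose $x$ with $\lambda\ol F(x)=1$, and put $y=Rx$. Then $m(x)=A$. As $\lambda\to\infty$, the point $x$ tends to the upper end of the support, and $D(y)=2\ol F(Rx)/\ol F(x)\to0$. Thus $m(y)\to B$, and Lemma~\ref{lem:three} applies.
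\end{proof}

Part (ii) includes the exponential, gamma, normal and lognormal distributions.

\subsubsection{Chaos from Almost Every Initial Base Fee}

We now turn to typical orbits. Expansion is possible as soon as the condition of Theorem~\ref{thm:elastic} fails.

\begin{theorem}\label{thm:onset}
Let $d\in(0,1)$, $\lambda>1/2$ and $E>2/d$. There is a market with this $\lambda$ and with elasticity at most $E$ on $(0,\infty)$ for which $g$ is expanding.
\end{theorem}

\begin{proof}
Take $\ell\in(B,1)$ so close to $1$ that $\ell^{-E}<\min\{2,2\lambda\}$, and set
\[D(b)=\begin{cases}\min\{2,\,2\lambda,\,(\ell b/B)^{-E}\},& b\le B,\\ \ell^{-E},& B\le b\le\ell,\\ b^{-E},& b\ge\ell.\end{cases}\]
This describes users with Pareto valuations, together with a group of low-value users. The elasticity is at most $E$ and $b^*=1$. The map $g$ is piecewise $C^2$, and $g'$ has finitely many zeros.

Put $q=m(\ell)>1$ and $p=m(q)\in(B,1)$. We have $g\le AB<1$ on $(0,B]$, $g\le q$ on $[B,1]$, and $g\ge p$ on $[1,q]$. So $I=[p,q]$ is absorbing.

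As $\ell\to1$, also $q\to1$, and by \eqref{eq:sigma} the slope $\sigma$ tends to $1-dE<-1$ uniformly on $(\ell,q]$. Fix $\ell$ so that $\sigma\le-\theta<-1$ there. On $I\cap(0,\ell)$ we have $\sigma=1$ and $g(b)=qb$. Hence every regular orbit in $I$ reaches $(\ell,q]$ within a bounded number of steps, and gains a factor of at least $\theta$ at the next step. Lemma~\ref{lem:good} applies in the logarithmic coordinate.
\end{proof}

Next we treat all sufficiently steep demand curves. Let $\alpha=\ln A$ and $\beta=-\ln B$, so that $\beta>\alpha>0$. Let $\eta$ be the largest number of which both $\alpha$ and $\beta$ are integer multiples, with $\eta=0$ if $\alpha/\beta$ is irrational. Then
\begin{equation}\label{eq:eta}
\eta\le\min\{\alpha,\beta-\alpha\}=\ln R^*.
\end{equation}
If $\lambda\ge1$ and $d$ is rational, then $\eta=0$. To see this, write $d=a/n$ in lowest terms. If $\eta>0$, then $(n+a)^i(n-a)^j=n^{i+j}$ for some $i,j\ge1$. But the left side is coprime to $n\ge2$.

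\begin{theorem}\label{thm:steep}
Suppose that a market has a transition range $[\ell,h]$ on which $D$ is $C^2$ and $\sigma<-1$. (The inequality holds if $-bD'(b)>2+2/d$ there.) Let $W=\ln(h/\ell)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $W\ge\eta$, then $g$ is expanding.
\item If $W<\eta$, then $g$ has a point of period three, but almost every orbit is eventually periodic.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G$ be the map in the coordinate $x=\ln(b/b^*)$. The transition range becomes an interval $Z=[z_1,z_2]$ of length $W$, with $z_1<0<z_2$. We have $G(x)=x+\alpha$ to the left of $Z$, $G(x)=x-\beta$ to the right of $Z$, and $G'\le-\theta<-1$ on $Z$. The interval $[-\beta,\alpha]$ is absorbing.

View $[-\beta,\alpha)$ as a circle of length $\alpha+\beta$. Outside $Z$, the map $G$ agrees with the rotation of this circle by $\alpha$. The remaining point $\alpha$ either lies in $Z$ or is mapped into the circle. If $\eta=0$, the rotation is irrational, and all its orbits meet any given arc of positive length within a bounded time. If $\eta>0$, each of its orbits is periodic and consists of all points of the circle in one coset of $\eta\mathbb Z$.

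(i) The set $Z\cap[-\beta,\alpha)$ either equals $Z$, or contains $[0,\alpha)$, or contains $[-\beta,0)$. In each case it contains a half-open arc whose length is positive and at least $\eta$. So every $G$-orbit in $[-\beta,\alpha]$ reaches $Z$ within a bounded time. A regular orbit has derivative $1$ until then, and gains a factor of at least $\theta$ at the next step. Lemma~\ref{lem:good} applies.

(ii) Period three follows from \eqref{eq:eta} and Theorem~\ref{thm:three}(i). Let $Z^+=Z+\eta\mathbb Z$, a union of disjoint translates of $Z$. A point outside $Z^+$ moves by multiples of $\eta$ forever. Its orbit is bounded, hence finite, hence eventually periodic. It remains to show that almost no orbit stays in $Z^+$.

Since $Z\subset(-\eta,\eta)$ lies in the circle, an orbit that stays in $Z^+$ visits $Z$ infinitely often. Its next visit after $x\in Z$ is the point $S(x)\in Z$ congruent to $G(x)$ modulo $\eta$. Now $G$ maps $Z$ diffeomorphically onto $[z_2-\beta,z_1+\alpha]$. This interval meets $Z-\beta$ and $Z+\alpha$ in one point each, and contains all the translates and gaps between them. So, apart from $z_1$ and $z_2$, the domain of $S$ consists of finitely many intervals. Each is mapped onto $Z$ by a translate of $G$, and together they omit a subinterval of $Z$.

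Consider an interval mapped onto $Z$ by a branch of $S^n$. Its $j$-th image has length at most $\theta^{j-n}W$. As $\ln|G'|$ is Lipschitz on $Z$, the ratio of any two values of $|(S^n)'|$ on this interval is bounded independently of $n$. Hence at least a fixed positive fraction of the interval leaves $Z^+$ at the next step. The total length of these intervals therefore decays geometrically in $n$. Together with the countably many preimages of $z_1$ and $z_2$, the points of $Z$ that never leave $Z^+$ thus form a null set. So do their preimages under all iterates of $G$.
\end{proof}

Part (ii) shows that period three by itself does not imply chaotic behavior of typical base fee trajectories.

\subsection{The Bifurcation Diagram for Uniform Valuations}

Let $F$ be uniform on $[L,U]$ with $0<L<U$, and let $\lambda\ge1$. Then $b^*=U-(U-L)/(2\lambda)$, and the elasticity at $b^*$ is
\[E=\frac{2\lambda b^*}{U-L}>1.\]
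The load $D(b)$ is $1+E(1-b/b^*)$ truncated to $[0,2]$. The smallest transition range has logarithmic width $W=\ln\frac{E+1}{E-1}$.

\begin{theorem}\label{thm:uniform}
Let valuations be uniform, $\lambda\ge1$ and $0<d\le1/4$. Put $E_c=\dfrac2d+\dfrac d{1+d}$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $E\le2/d$, then all orbits converge to $b^*$.
\item If $2/d<E\le E_c$, then there is a unique two-cycle. It attracts all orbits except the countably many that land on $b^*$.
\item If $E>E_c$, then $g$ is chaotic. It is expanding if $W\ge\eta$, and in particular whenever $d$ is rational. If $W<\eta$, then almost every orbit is eventually periodic.
\end{enumerate}
\end{theorem}

The difficulty lies just above $E_c$. There $g$ and even $g^2$ contract part of the absorbing interval, and we must show that each contraction is followed by a larger expansion.

\begin{proof}
Put $s=dE$ and $k=s-1$. The value $E=E_c$ corresponds to $k_c=1+d^2/(1+d)$. In the affine coordinate $v=s(1-b/b^*)$, the multiplier is $1+v$ truncated to $[1-d,1+d]$, and the map becomes
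\begin{equation}\label{eq:f}
f(v)=\begin{cases}(1-d)v+sd,& v\le-d\quad\text{(empty block)},\\ v^2-kv,& |v|\le d,\\ (1+d)v-sd,& v\ge d\quad\text{(full block)}.\end{cases}
\end{equation}

\medskip\noindent\emph{Step 1: two-cycles and part \textup{(i)}.}
A two-cycle consists of points $v>0>u$ with multipliers $\mu=1+\min\{v,d\}$ and $1/\mu$. Since $1/\mu>1-d$, we have $u=1/\mu-1$. The relation $s-u=\mu(s-v)$ then gives
\[v=(\mu-1)\,\frac{s\mu-1}{\mu^2}.\]
Note that $k_c+1=(1+d)+1/(1+d)$. If $v\le d$, then $v=\mu-1$, so $s=\mu+1/\mu$ and $1<k\le k_c$. If $v>d$, then $\mu=1+d$ and $s>\mu+1/\mu$, so $k>k_c$. We draw three conclusions.
\begin{itemize}[leftmargin=*]
\item For $k\le1$ there is no two-cycle. By Theorem~\ref{thm:exact}, this proves (i).
\item For $1<k\le k_c$ there is at most one two-cycle.
\item For $k>k_c$ no two-cycle meets $(0,d]$.
\end{itemize}

\medskip\noindent\emph{Step 2: part \textup{(ii)}.}
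From now on $k>1$, so $f$ is decreasing on $[-d,d]$. Its minimum over $v\ge0$ is $f(d)=-r$, where $r=d(k-d)$. Both $r$ and $r(r+k)$ increase with $k$, and at $k=k_c$ they equal $d/(1+d)$ and $d$, respectively.

If $k\le k_c$, then $r<d$ and $f(-r)=r(r+k)\le d$. By Lemma~\ref{lem:absorb}, $[-r,d]$ is absorbing. On this interval $f^2$ is increasing, so every orbit of $f^2$ converges to a fixed point of $f^2$. Since $|f'(0)|=k>1$, an orbit converges to $0$ only if it lands on $0$, and only countably many do. All others converge to the unique two-cycle.

\medskip\noindent\emph{Step 3: reduction of part \textup{(iii)}.}
On the middle branch, $\sigma=-(k-2v)/(1+v)$. If $k>1+3d$, this is less than $-1$ throughout $[-d,d]$, and Theorem~\ref{thm:steep} gives (iii). So assume $k_c<k\le1+3d$. By \eqref{eq:eta},
\[W\ge\frac2E\ge\frac{2d}{2+3d}>\frac{d^2}{1-d^2}\ge-\ln(1-d^2)\ge\eta,\]
so we must prove that $g$ is expanding.

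The interval $I=[-r,sd]$ is absorbing, and $|f'|\ge\min\{1-d,k-2d\}>0$. By Lemma~\ref{lem:good}, it suffices to show that $I$ is good. We have $f'=1+d$ for $v>d$, and $|f'|\ge k$ on $(-d,0]$. What remains is $(0,d)$ and, if $r>d$, the interval $[-r,-d)$.

For $v\in(0,d)$ with $f(v)>-d$, the derivative $(f^2)'(v)$ equals
\[P(v)=(k-2v)\bigl(k+2v(k-v)\bigr).\]
Since $P''(v)=24v-12k<0$, the polynomial $P$ is concave on $[0,d]$. Also $P(0)=k^2>1$. We distinguish two cases according to $P(d)$.

\medskip\noindent\emph{Step 4: the case $P(d)>1$.}
By concavity, $P\ge\min\{k^2,P(d)\}>1$ on $[0,d]$. So the points $v\in(0,d)$ with $f(v)>-d$ form a good set. If $r\le d$, we are done.

Otherwise $1+d<k\le1+3d$, and $r\le d+2d^2$. Let $u\in[-r,-d)$. Then
\[f(u)\ge sd-(1-d)r=d(1+dk+d-d^2)>d,\]
so the empty block is followed by a full one, and $f^2(u)=u+d^2(s-u)$. Since $s-u>2$ and $d(s+d)\le d(2+4d)<1$, we obtain
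\[-d<f^2(u)<-d+d^2(s+d)<0.\]
The third step therefore uses the middle branch, and
\begin{align*}
|(f^3)'(u)|&\ge(1-d^2)\bigl(k+2d-2d^2(k+1+d)\bigr)\\
&\ge(1-d^2)(1+3d-4d^2-4d^3)\ge(1-d^2)\bigl(1+\tfrac74d\bigr).
\end{align*}
Here we used $k>1+d$ and then $d\le1/4$. If $v\in(0,d)$ and $f(v)=u$, then $|f'(v)|\ge k-2d>1-d$. So both $|(f^3)'(u)|$ and $|(f^4)'(v)|$ are at least
\[(1-d)(1-d^2)\bigl(1+\tfrac74d\bigr)\ge\bigl(1-\tfrac{19}{16}d\bigr)\bigl(1+\tfrac74d\bigr)=1+\frac{d(36-133d)}{64}>1.\]
Hence $I$ is good.

\medskip\noindent\emph{Step 5: the case $P(d)\le1$.}
The value $P(d)$ increases with $k$, and it equals $(1-d)(1+3d)>1$ at $k=1+d$. So $k<1+d$ and $r<d$, and only $(0,d)$ needs to be treated. Put
\[\Lambda=(1+d)(k+2r)=(1+d)\bigl(k+2d(k-d)\bigr).\]
We claim that $\Lambda<2$. Indeed, $\Lambda$ increases in both $k$ and $d$, and it equals $2$ at $(k,d)=(1.15,\,0.25)$. So $\Lambda\ge2$ would force $k\ge1.15$, and then $P(d)=(k-2d)\Lambda/(1+d)\ge0.65\cdot1.6>1$.

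Let $H=f^2$ and $\delta=H(d)-d=r(r+k)-d$. By Step 2, $\delta>0$. We have
\[f(d+\delta)=(1+d)r(r+k)-sd<\Lambda r-sd<0,\]
so $f$ maps $[0,d+\delta]$ into $[-r,0]$. Consequently, $H$ is increasing on $[0,d]$ with $H'=P$. On $[d,d+\delta]$ it is positive and decreasing, with
\[(1+d)k\le|H'|\le\Lambda.\]
Since $H(d)>d$ and no two-cycle meets $(0,d]$, we have $H(v)>v$ on $(0,d]$. It follows that the interval $C=[H(d+\delta),\,d+\delta]$ contains $d$ and is invariant under $H$. Moreover,
\begin{equation}\label{eq:core}
d-v\le(\Lambda-1)\delta\qquad\text{for all }v\in C.
\end{equation}
A regular point $v\in C$ is of one of three types.
\begin{itemize}[leftmargin=*]
\item $v>d$. Then $|H'(v)|\ge(1+d)k>1$.
\item $v<d$ and $H(v)>d$. Concavity gives $P(v)\ge P(d)$, so $|(H^2)'(v)|\ge P(d)(1+d)k$. This bound increases with $k$. At $k=k_c$ it equals $(1-4z-z^2)(1+d+d^2)$, where $z=d^2/(1+d)\le d/5\le1/20$. It is therefore at least
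\[(1-0.81d)(1+d+d^2)=1+0.19d+0.19d^2-0.81d^3>1.\]
\item $v<d$ and $H(v)<d$. Then $H(d)-H(v)>\delta$. By \eqref{eq:core} and the mean value theorem, $P(\xi)>1/(\Lambda-1)$ for some $\xi\in(v,d)$. Concavity on $[0,\xi]$ gives
\[H'(v)=P(v)\ge\min\{k^2,\,1/(\Lambda-1)\}>1.\]
\end{itemize}
As $C$ is invariant under $H$, these estimates can be concatenated. Thus $|(H^n)'|$ grows exponentially in $n$, uniformly over the regular points of $C$.

Finally, choose $c\in(0,d)$ with $P\ge(1+k^2)/2$ on $[0,c]$. Then $(0,c]$ is good. On $[c,d]$ the function $H(v)-v$ has a positive minimum, so all points of $[c,d]$ enter $C$ within a bounded number of steps. These steps reduce the derivative by at most a bounded factor, and a bounded number of further steps in $C$ raises its modulus above $2$. So $[c,d)$ is good, and hence so is $I$.
\end{proof}

\begin{example}[Ethereum's Step-Size]\label{ex:eth}
Let $d=1/8$ and $\lambda\ge1$. For uniform valuations, Theorem~\ref{thm:uniform} gives convergence for $E\le16$, an attracting two-cycle for $16<E\le145/9$, and expansion for all $E>145/9$.

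For comparison, the convergence bound of~\cite{source}, proved for $\lambda=1$, reads $d\le1-(E/(E+1))^2$, that is, $E\le14.48\ldots$. The period-three construction there uses a full block, a partly filled block and an empty block. In the notation of \eqref{eq:f}, the middle point $v>0$ must satisfy $(1-d^2)(1+v)\le1$ and $f(v)\le-d$. These give $v\le1/63$ and $k>d/v\ge63/8$, so $E>71$.

The market with valuations in $[200,220]$ and $\lambda=2$ is displayed in~\cite{source} as an instance without period three. It has $E=43$, so it is nevertheless expanding. The theorem also explains the abrupt onset of chaos seen in the numerical diagrams of~\cite{source}. Exactly one period doubling occurs, and chaos begins when $E$ has grown by a further factor of $145/144$.
\end{example}

\section{Conclusions}

In the non-atomic model of EIP-1559, the condition $dE\le2$ guarantees convergence for all markets with elasticity at most $E$, and any violation of it admits a market that is chaotic from almost every initial fee. Period three occurs for every continuous distribution supported within the price ratio $R^*$, and no larger ratio guarantees chaos. For uniform valuations with $\lambda\ge1$ and rational $d\le1/4$, only a narrow period-two window separates convergence from expansion, and no periodic windows follow it.

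We have not classified the uniform case for $d>1/4$ or $\lambda<1$. For smooth unbounded distributions, such as the normal, we prove period three under high concentration or heavy demand, but we do not determine the behavior of typical orbits. Random arrivals and users who wait in the transaction pool lie outside the model, and it remains open how they move the thresholds found here.

\end{document}
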